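\documentclass{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mS}{\mathcal S}
\newcommand{\mW}{\mathcal W}
\newcommand{\mY}{\mathcal Y}
\newcommand{\diver}{{\rm div}}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\one}{\mathbf 1}
\newcommand{\uphi}{\underline\phi}
\newcommand{\bpsi}{\overline\psi}
\newcommand{\pd}{\partial}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\s}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Quadratic Mean Field Games for the Langevin equation:
a proof without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
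We give an elementary proof of Camilli's theorem that a monotone iterative
scheme converges and yields a weak solution of a quadratic Mean Field Games
system with Langevin dynamics. The force is bounded; the coupling is bounded,
nonpositive, and continuous and nonincreasing in the density; the initial
density is bounded, with bounded velocities; the terminal payoff is of order
$-(|v|^2+|x|)$. The proof uses the Fourier transform, the contraction principle
and one maximum principle, and needs no compactness or hypoelliptic regularity.
The forward iterates converge in a weighted $L^2$ space, and in $L^2$ whenever
the first of them is square integrable. Two examples show that this last
condition and the continuity of the coupling, both implicit in the original
proof, cannot be omitted.
\end{abstract}

\noindent
{\footnotesize \textbf{AMS-Subject Classification:} 35Q89, 35Q84, 35K40}.

\section{Introduction}
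Mean Field Games (MFG) systems \cite{hcm,ll} describe equilibria in large
populations of identical agents. In the model of Camilli \cite{C}, an agent
steers the acceleration of the Langevin process
\[
dX=V\,ds,\qquad dV=(-b(X)+\alpha)\,ds+\s\,dB
\]
so as to maximize
$\EE\{\int_t^T[f(X,V,m)-\half|\alpha|^2]\,ds+u_T(X(T),V(T))\}$, where $m$ is
the density of the population. The equilibrium conditions for $m$ and the value
function $u$, in $Q=(0,T)\times\R^{d}\times\R^d$, are
\begin{equation}\label{eq:MFG}
\left\{
\begin{array}{l}
\pd_t u+\frac{\s^2}{2}\Delta_v u-b(x)\cdot D_v u+v\cdot D_x u+\half|D_vu|^2=-f(x,v,m)\\[4pt]
\pd_t m-\frac{\s^2}{2}\Delta_v m-b(x)\cdot D_v m+v\cdot D_x m+\diver_v(mD_vu)=0\\[4pt]
m(0)=m_0,\quad u(T)=u_T.
\end{array}
\right.
\end{equation}
We write $K$ for the Kolmogorov operator, $L$ for the kinetic Fokker-Planck
operator and $L^*$ for the formal adjoint of $L$:
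\begin{gather*}
K=\pd_t+v\cdot D_x-\tfrac{\s^2}{2}\Delta_v,\qquad L=K-b\cdot D_v,\\
L^*=-\pd_t-v\cdot D_x-\tfrac{\s^2}{2}\Delta_v+b\cdot D_v .
\end{gather*}
We also set $c(m)=-f(x,v,m)/\s^2$, leaving out the variables $(x,v)$. The
Hopf-Cole substitution of \cite{gll},
\begin{equation}\label{eq:change}
u=\s^2\ln\phi,\qquad m=\phi\psi,
\end{equation}
formally reduces \eqref{eq:MFG} to
\begin{equation}\label{eq:kinetic}
\left\{
\begin{array}{ll}
L^*\phi+c(\phi\psi)\phi=0,\quad&\phi(T)=e^{u_T/\s^2},\\[4pt]
L\psi+c(\phi\psi)\psi=0,&\psi(0)=m_0/\phi(0).
\end{array}
\right.
\end{equation}
For nondegenerate diffusions, Gu\'eant \cite{G} solved the analogous system by
freezing the two unknowns in turn. Here his scheme reads $\psi^{(0)}\equiv0$
and, for $k\ge0$,
\begin{align}
L^*\phi^{(k+\half)}+c\big(\psi^{(k)}\phi^{(k+\half)}\big)\phi^{(k+\half)}&=0,
&\phi^{(k+\half)}(T)&=e^{u_T/\s^2},\label{eq:it_phi}\\
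L\psi^{(k+1)}+c\big(\phi^{(k+\half)}\psi^{(k+1)}\big)\psi^{(k+1)}&=0,
&\psi^{(k+1)}(0)&=\frac{m_0}{\phi^{(k+\half)}(0)}.\label{eq:it_psi}
\end{align}
Its convergence is Theorem 1.1 of \cite{C}. We prove that theorem in the
following form; the function spaces and weak solutions are defined in
Section \ref{sec:wp}.

\begin{theorem}\label{thm:main}
Let $b$ be bounded, let $f\le0$ be bounded, and continuous and nonincreasing in
$m$, and let $m_0$, $u_T$ satisfy \eqref{hyp:m}-\eqref{hyp:u}. Then the scheme
\eqref{eq:it_phi}-\eqref{eq:it_psi} is well defined, and the following hold.
\begin{itemize}
\item[(i)] $(\phi^{(k+\half)},\psi^{(k+1)})$ converges monotonically a.e.\ to a
weak solution $(\phi,\psi)$ of \eqref{eq:kinetic}. The first component
converges in $L^2(Q)$, the second in an exponentially weighted $L^2$ space.
\item[(ii)] The second component converges in $L^2(Q)$ whenever
$\psi^{(1)}\in L^2(Q)$. This is the case if
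$m_0/\phi^{(\half)}(0)\in L^2(\R^{2d})$, and in particular if $m_0$ has compact
support.
\item[(iii)] The pair $(u,m)$ given by \eqref{eq:change} is a weak solution of
\eqref{eq:MFG}.
\end{itemize}
\end{theorem}

The statement printed in \cite{C} needs three corrections, which are built into
Theorem \ref{thm:main}. First, $u=\s^2\ln\phi$ is misprinted there as
$u=\ln(\phi)/\s^2$. Second, continuity of $f$ in $m$, which is assumed in
\cite{G} and used in the limit arguments of \cite{C}, is missing from the
hypotheses. Without it $\psi^{(1)}$ may not exist (Remark \ref{rem:cont}).
Third, \cite{C} takes for granted that $m_0/\phi^{(\half)}(0)\in L^2$. This does
not follow from \eqref{hyp:m}, and it can happen that neither the forward
iterates nor their limit belong to $L^2(Q)$ (Remark \ref{rem:L2}). Thus (ii)
gives convergence in $L^2(Q)$ in every case where the sequence lies in that
space, while (i) and (iii) cover all the initial and terminal data of \cite{C}.
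The strict monotonicity of $f$ required there is not needed.

The proof in \cite{C} starts from Degond's linear theory \cite{d}. It solves
each step of the scheme by Schauder's theorem and the compactness result of
\cite{cep}, passes to the limit along weakly convergent subsequences, and
justifies \eqref{eq:change} by Bouchut's regularity theorem \cite{bou}. Later
papers on kinetic MFG with local couplings \cite{agm,gm,M} prove existence
under different assumptions; the closest, \cite{M}, also relies on Schauder's
theorem and on \cite{bou}. We know of no other proof that the kinetic scheme
converges.

We use none of these tools. A single inequality for the explicitly solvable
operator $K$ gives both a maximum principle and, by contraction, solvability for
Lipschitz nonlinearities. The steps of the scheme and the solution of
\eqref{eq:kinetic} are then monotone limits, and dominated convergence makes
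these limits strong. A reflection turns \eqref{eq:it_phi} into an equation of
the form \eqref{eq:it_psi}, so only one equation has to be studied. Finally,
our solutions are limits of smooth functions, and this suffices to justify
\eqref{eq:change}.

Several ingredients are borrowed. The ordering of the iterates is due to
Gu\'eant \cite{G}, and the barrier $\uphi$ below is a smoothed version of the
one in \cite{C}. The explicit solution of $Kg=h$ goes back to \cite{K,H}.
Testing with positive parts is classical (see \cite{d} for kinetic equations),
as is Bielecki's use of exponentially weighted norms to obtain a contraction.
Inf-convolution is combined with comparison in the way Lepeltier and
San Mart\'in \cite{LSM} do for backward stochastic equations.

\section{Well posedness and convergence of the scheme}\label{sec:wp}
Throughout, $\s>0$, $b\in L^\infty(\R^d;\R^d)$, and
$f:\R^{2d}\times\R\to(-\infty,0]$ is a bounded Borel function, continuous and
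nonincreasing in its last variable. Hence $c$ is continuous and nondecreasing
in $m$, and $0\le c\le M:=\sup|f|/\s^2$. As in \cite{C}, we assume that for
some $R_0,C_0,C_1>0$
\begin{gather}
0\le m_0\in L^\infty(\R^{2d}),\quad \iint m_0\,dxdv=1,\quad
\supp m_0\subset\R^d\times B(0,R_0),\label{hyp:m}\\
u_T\in C^0(\R^{2d}),\quad
-C_0(|v|^2+|x|+1)\le u_T\le-C_1(|v|^2+|x|-1).\label{hyp:u}
\end{gather}

Derivatives are taken in the sense of distributions. We work in the Banach space
\begin{gather*}
\mW=\{g\in C([0,T];L^2(\R^{2d})):\ D_vg,\ Kg\in L^2(Q)\},\\
\|g\|_{\mW}=\sup_t\|g(t)\|_{L^2}+\|D_vg\|_{L^2(Q)}+\|Kg\|_{L^2(Q)}.
\end{gather*}
It contains the space $\mS$ of smooth functions of $t\in[0,T]$ with values in
the Schwartz class. To allow for growth of $m_0/\phi(0)$ we use, for $\la\ge0$,
the weight
\[
\om_\la=e^{-\theta},\qquad\theta=\la\sqrt{1+|x-tv|^2+|v|^2}.
\]
We set $\mW_\la=\{g:\om_\la g\in\mW\}$, with norm $\|\om_\la g\|_\mW$, and define
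$L^2_\la(Q)$ and $L^2_\la(\R^{2d})$ in the same way, the latter with
$\om_\la(0)$. Since $(\pd_t+v\cdot D_x)\theta=0$ and $D_v\theta$,
$\Delta_v\theta$ are bounded, these spaces increase with $\la$, and
\begin{equation}\label{eq:conj}
\om_\la L(w/\om_\la)=Kw+a\cdot D_vw+qw
\end{equation}
with bounded coefficients $a=-b-\s^2D_v\theta$ and
$q=-b\cdot D_v\theta-\frac{\s^2}{2}(\Delta_v\theta+|D_v\theta|^2)$.
Constants belong to $\mW_\la$ for $\la>0$. By continuity in $t$, an inequality
between elements of $\mW_\la$ that holds a.e.\ in $Q$ also holds a.e.\ at each
fixed time.

The reflection $\check g(t,x,v)=g(T-t,x,-v)$ satisfies $L\check g=(L^*g)^\vee$,
and it preserves the assumptions on $c$. Therefore every result below on $L$
and $\mW_\la$, with data at $t=0$, also holds for $L^*$ and
$\mW^*_\la=\{g:\check g\in\mW_\la\}$, with data at $t=T$.

We look for nonnegative solutions of \eqref{eq:it_phi} in $\mW_0^*$, and of
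\eqref{eq:it_psi} in $\mW_\la$ for some $\la\ge0$. A \emph{weak solution of}
\eqref{eq:kinetic} is a nonnegative pair in $\mW_0^*\times\mW_\la$ that
satisfies \eqref{eq:kinetic}.\footnote{For $\la=0$ these are the notions of
\cite{C}, where solutions lie in the space $\mY$ of those $g\in L^2_{t,x}H^1_v$
with $(\pd_t+v\cdot D_x)g\in L^2_{t,x}H^{-1}_v$. Indeed $\mW_0$ and $\mW_0^*$
embed in $\mY$. Conversely, a solution in $\mY$ is one in our sense, because
$\mY\subset C([0,T];L^2)$ (see \cite[Appendix A]{d} and \cite{ain}). This
inclusion is not used in our proofs.}
A \emph{weak solution of} \eqref{eq:MFG} is a pair
$u,m\in C([0,T];L^2_{loc}(\R^{2d}))$, locally bounded on $[0,T]\times\R^{2d}$
and with $D_vu,D_vm\in L^2_{loc}([0,T]\times\R^{2d})$, that takes the prescribed
data and solves both equations in the sense of distributions.

We begin with the Kolmogorov operator. For $\kappa>0$ let
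$\|g\|_\kappa=\|e^{-\kappa t}g\|_{L^2(Q)}$.

\begin{proposition}\label{prop:K}
The following hold.
\begin{itemize}
\item[(i)] The map $g\mapsto(Kg,g(0))$ is a bijection from $\mW$ onto
$L^2(Q)\times L^2(\R^{2d})$, and $\mS$ is dense in $\mW$.
\item[(ii)] If $g\in\mW$ and $g(0)\le0$, then, with
$\eps_\kappa=\kappa^{-1}+\s^{-1}\sqrt{2/\kappa}$,
\begin{equation}\label{eq:key}
\|g^+\|_\kappa+\|D_vg^+\|_\kappa\le\eps_\kappa\,\|\one_{\{g>0\}}(Kg)^+\|_\kappa .
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
(i) Under the Fourier transform $(x,v)\to(\xi,\eta)$, the operator $K$ becomes
$\pd_t-\xi\cdot D_\eta+\frac{\s^2}{2}|\eta|^2$. So $Kg=h$ is equivalent to
\begin{equation}\label{eq:fourier}
\pd_t\big[E\,\hat g(t,\xi,\eta-t\xi)\big]=E\,\hat h(t,\xi,\eta-t\xi),\qquad
E=e^{\frac{\s^2}{2}\int_0^t|\eta-s\xi|^2ds}.
\end{equation}
This proves injectivity. If $\hat h\in C_c^\infty(Q)$ and
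$\hat g_0\in C^\infty_c(\R^{2d})$, integration of \eqref{eq:fourier} gives a
solution $g\in\mS$ with $g(0)=g_0$. Such data are dense in
$L^2(Q)\times L^2(\R^{2d})$. For $g\in\mS$, the identity
\[
\half\|g(t)\|_{L^2}^2+\frac{\s^2}{2}\int_0^t\|D_vg\|_{L^2}^2\,ds
=\half\|g(0)\|_{L^2}^2+\int_0^t\!\!\iint g\,Kg\,dxdvds
\]
gives $\|g\|_\mW\le C(\|Kg\|_{L^2(Q)}+\|g(0)\|_{L^2})$. Hence all data are
attained by elements of the closure of $\mS$ in $\mW$. By injectivity, this
closure is all of $\mW$.

(ii) For $g\in\mS$, multiplying $Kg$ by $e^{-2\kappa t}g^+$ and integrating by
parts, we get
\[
\kappa\|g^+\|_\kappa^2+\frac{\s^2}{2}\|D_vg^+\|_\kappa^2
\le\half\|g^+(0)\|^2_{L^2}+\int_Qe^{-2\kappa t}g^+Kg .
\]
This extends to $g\in\mW$ by density, with Fatou's lemma for
$|D_vg^+|^2=\one_{\{g>0\}}|D_vg|^2$. If $g(0)\le0$, the right hand side is at
most $H\|g^+\|_\kappa$, where $H=\|\one_{\{g>0\}}(Kg)^+\|_\kappa$. Thus
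$\|g^+\|_\kappa\le H/\kappa$, and then
$\frac{\s^2}{2}\|D_vg^+\|^2_\kappa\le H^2/\kappa$.
\end{proof}

Since $\eps_\kappa\to0$ as $\kappa\to\infty$, inequality \eqref{eq:key} absorbs
all lower order terms.

\begin{proposition}\label{prop:L}
Let $\la\ge0$.
\begin{itemize}
\item[(i)] (Maximum principle.) If $g\in\mW_\la$, $g(0)\le0$ and $Lg\le0$ a.e.\
on $\{g>0\}$, then $g\le0$.
\item[(ii)] Let $N(r)=N(t,x,v,r)$ be measurable and uniformly Lipschitz in $r$,
with $N(0)\in L^2_\la(Q)$, and let $g_0\in L^2_\la(\R^{2d})$. Then the problem
$Lg+N(g)=0$, $g(0)=g_0$ has a unique solution in $\mW_\la$. Moreover,
\begin{equation}\label{eq:stab}
\|g\|_{\mW_\la}\le C\big(\|Lg\|_{L^2_\la(Q)}+\|g(0)\|_{L^2_\la(\R^{2d})}\big)
\qquad\text{for all }g\in\mW_\la .
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Put $w=\om_\la g$.

(i) By \eqref{eq:conj}, $Kw\le A(w+|D_vw|)$ on $\{w>0\}$ for some constant $A$.
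If $A\eps_\kappa<1$, then \eqref{eq:key} forces $w^+=0$.

(ii) By \eqref{eq:conj}, the equation reads
\[
Kw=F(w):=-a\cdot D_vw-qw-\om_\la N(w/\om_\la),
\]
and $|F(w)-F(w')|\le A(|w-w'|+|D_vw-D_vw'|)$ for some $A$. For $h\in L^2(Q)$, let
$w_h\in\mW$ solve $Kw_h=h$, $w_h(0)=\om_\la(0)g_0$. Solutions correspond to fixed
points of the map $h\mapsto F(w_h)$ of $L^2(Q)$ into itself. Applying
\eqref{eq:key} to $\pm(w_h-w_{h'})$ gives
\[
\|F(w_h)-F(w_{h'})\|_\kappa\le2A\eps_\kappa\|h-h'\|_\kappa ,
\]
so the map is a contraction for large $\kappa$. Taking $N$ independent of $r$,
we see that the bounded linear map $g\mapsto(Lg,g(0))$ from $\mW_\la$ to
$L^2_\la(Q)\times L^2_\la(\R^{2d})$ is bijective. Its inverse is therefore
bounded, which is \eqref{eq:stab}.
\end{proof}

The next result covers both steps of the scheme. The function $p$ stands for the
frozen unknown.

\begin{proposition}\label{prop:step}
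Let $\la\ge0$, let $p:Q\to[0,\infty)$ be measurable, and let
$0\le g_0\in L^2_\la(\R^{2d})$.
\begin{itemize}
\item[(i)] There is a unique nonnegative $g\in\mW_\la$ such that
\begin{equation}\label{eq:step}
Lg+c(pg)g=0,\qquad g(0)=g_0 .
\end{equation}
\item[(ii)] This solution is nondecreasing in $g_0$ and nonincreasing in $p$.
\item[(iii)] If $0\le w\in\mW_\la$, $Lw\le0$ and $w(0)\le g_0$, then
$g\ge e^{-MT}w$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $g_1,g_2$ be nonnegative solutions with $p_1\ge p_2$ and $g_1(0)\le g_2(0)$.
On $\{g_1>g_2\}$ we have
\[
L(g_1-g_2)=c(p_2g_2)g_2-c(p_1g_1)g_1\le0,
\]
so $g_1\le g_2$ by the maximum principle. This proves (ii) and uniqueness.
Likewise, (iii) follows from $L(e^{-Mt}w-g)\le-M(e^{-Mt}w-g)$.

For existence, let $N(r)=c(pr^+)r^+$. This function is continuous and
nondecreasing in $r$, with $0\le N(r)\le Mr^+$. Its inf-convolutions
\[
N_n(r)=\inf_{s\in\R}\{N(r+s)+n|s|\},\qquad n\ge1,
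\]
are measurable (rational $s$ suffice), $n$-Lipschitz in $r$, and nondecreasing
in both $r$ and $n$. Only $|s|\le N(r)/n$ matters in the infimum, so
\begin{equation}\label{eq:sandwich}
N\big(r-N(r)/n\big)\le N_n(r)\le N(r).
\end{equation}
Proposition \ref{prop:L} gives $g_n\in\mW_\la$ with $Lg_n+N_n(g_n)=0$ and
$g_n(0)=g_0$. We have $Lg_n=0$ on $\{g_n<0\}$, and
\[
L(g_{n+1}-g_n)=N_n(g_n)-N_{n+1}(g_{n+1})\le0\quad\text{on }\{g_{n+1}>g_n\}.
\]
By the maximum principle, $0\le g_{n+1}\le g_n$. Let $g$ be the a.e.\ limit. By
\eqref{eq:sandwich}, $N_n(g_n)\to N(g)$ a.e., and also in $L^2_\la(Q)$ because
$0\le N_n(g_n)\le Mg_1$. By \eqref{eq:stab}, $(g_n)$ is then a Cauchy sequence in
$\mW_\la$. Hence $g\in\mW_\la$, and $g$ solves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The scheme is well defined.} Let $\la_0=C_0/\s^2$,
$\langle x\rangle=\sqrt{1+|x|^2}$ and
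\[
\uphi=\exp\big(-\la_0(|v|^2+\langle x\rangle+1)-\rho(T-t)\big)\in\mS .
\]
By \eqref{hyp:u}, $\uphi(T)\le e^{u_T/\s^2}\in L^2\cap L^\infty$. We fix $\rho$
so large that
\[
-\frac{L^*\uphi}{\uphi}=\rho-\s^2\la_0d+2\s^2\la_0^2|v|^2
+\la_0\Big(2b-\frac{x}{\langle x\rangle}\Big)\cdot v\ge0 .
\]
Given $\psi^{(k)}\ge0$, the reflected Proposition \ref{prop:step} yields a unique
nonnegative solution $\phi^{(k+\half)}\in\mW_0^*$ of \eqref{eq:it_phi}, and
\begin{equation}\label{eq:lower}
\phi^{(k+\half)}\ge e^{-MT}\uphi,\qquad\text{hence}\qquad
\frac{m_0}{\phi^{(k+\half)}(0)}\le\frac{C\,m_0}{\om_{\la_0}(0)}.
\end{equation}
Here $C$ is independent of $k$, and we used that $|v|\le R_0$ on $\supp m_0$.
Since $m_0\in L^1\cap L^\infty\subset L^2$, Proposition \ref{prop:step} yields a
unique nonnegative solution $\psi^{(k+1)}\in\mW_{\la_0}$ of \eqref{eq:it_psi}.

\smallskip
\emph{Convergence.} By Proposition \ref{prop:step}(ii), the inequality
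$\psi^{(k+1)}\ge\psi^{(k)}$ implies $\phi^{(k+\frac32)}\le\phi^{(k+\half)}$, which
in turn implies $\psi^{(k+2)}\ge\psi^{(k+1)}$. As $\psi^{(1)}\ge0=\psi^{(0)}$,
both sequences are monotone. We now apply Proposition \ref{prop:step}(iii) twice:
first to $g=\phi^{(k+\half)}$ and $w=\phi^{(\half)}$, and then to $g=\psi^{(1)}$
and $w=e^{-MT}\psi^{(k+1)}$, whose initial values are ordered by the first
application. We obtain
\begin{equation}\label{eq:bounds}
e^{-MT}\phi^{(\half)}\le\phi^{(k+\half)}\le\phi^{(\half)},\qquad
\psi^{(1)}\le\psi^{(k+1)}\le e^{2MT}\psi^{(1)} .
\end{equation}
Let $(\phi,\psi)$ be the a.e.\ limit. By dominated convergence, the nonlinear
term in \eqref{eq:it_phi} tends to $c(\phi\psi)\phi$ in $L^2(Q)$, and the one in
\eqref{eq:it_psi} tends to $c(\phi\psi)\psi$ in $L^2_{\la_0}(Q)$. By
\eqref{eq:stab}, $\phi^{(k+\half)}\to\phi$ in $\mW_0^*$. In particular
$\phi^{(k+\half)}(0)$ decreases a.e.\ to $\phi(0)>0$, so
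$\psi^{(k+1)}(0)\to m_0/\phi(0)$ in $L^2_{\la_0}(\R^{2d})$, again by
\eqref{eq:bounds}. Then \eqref{eq:stab} gives $\psi^{(k+1)}\to\psi$ in
$\mW_{\la_0}$. Therefore $(\phi,\psi)$ solves \eqref{eq:kinetic}, and (i) is
proved.

If $\psi^{(1)}\in L^2(Q)$, then $\psi^{(k+1)}\to\psi$ in $L^2(Q)$ by
\eqref{eq:bounds}. If $m_0/\phi^{(\half)}(0)\in L^2$, then \eqref{eq:bounds}
puts all the data $\psi^{(k+1)}(0)$ in $L^2$. By Proposition \ref{prop:step}(i),
all the forward iterates then lie in $\mW_0\subset L^2(Q)$, and the argument
above shows that they converge in $\mW_0$. By \eqref{eq:lower}, this case
includes every compactly supported $m_0$. This proves (ii).

\smallskip
\emph{Return to the MFG system.} Let $q$ be as in \eqref{eq:conj} with
$\la=\la_0$. The function $e^{\|q\|_\infty t}/\om_{\la_0}$ belongs to
$\mW_{\la_0+1}$, and $L(e^{\|q\|_\infty t}/\om_{\la_0})\ge0$. So \eqref{eq:lower}
and the maximum principle, in $\mW_1^*$ and in $\mW_{\la_0+1}$, give
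\[
e^{-MT}\uphi\le\phi\le e^{C_1/\s^2},\qquad
0\le\psi\le C\|m_0\|_\infty\,e^{\|q\|_\infty t}/\om_{\la_0}.
\]
Thus $\phi$, $1/\phi$ and $\psi$ are locally bounded on $[0,T]\times\R^{2d}$.
It follows that $u$ and $m$ have the regularity required of a weak solution,
that $D_vu=\s^2D_v\phi/\phi$, and that $u(T)=u_T$, $m(0)=m_0$.

For smooth $\phi,\psi$, and for $\beta\in C^2(\R)$ with $\beta',\beta''$ bounded,
direct differentiation gives
\begin{align}
L^*\beta(\phi)&=\beta'(\phi)L^*\phi-\tfrac{\s^2}{2}\beta''(\phi)|D_v\phi|^2,
\label{eq:chain}\\
L(\phi\psi)+\s^2\diver_v(\psi D_v\phi)&=\phi\,L\psi-\psi\,L^*\phi .
\label{eq:product}
\end{align}
By Proposition \ref{prop:K}(i), our $\phi$ and $\psi$ are limits of smooth
functions $\phi_n$ and $\psi_n$, a.e.\ and in $\mW_0^*$ and $\mW_{\la_0}$
respectively. In particular $\phi_n,D_v\phi_n,L^*\phi_n$ and
$\psi_n,D_v\psi_n,L\psi_n$ converge in $L^2_{loc}$. Therefore the right hand
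sides of \eqref{eq:chain}-\eqref{eq:product} converge in $L^1_{loc}$, and so do
$\beta(\phi_n)$, $\phi_n\psi_n$, their $v$-gradients, and $\psi_nD_v\phi_n$.
Hence both identities hold for our $\phi,\psi$ in the sense of distributions.

On a given bounded open subset of $Q$ we have $\phi\ge\delta$ for some
$\delta>0$. Choose $\beta$ with $\beta(r)=\s^2\ln r$ for $r\ge\delta$. On that
set, by \eqref{eq:kinetic}, the two identities become
\[
L^*u=f(x,v,m)+\half|D_vu|^2,\qquad Lm+\diver_v(mD_vu)=0 .
\]
These are the equations in \eqref{eq:MFG}, and (iii) is proved.
\end{proof}

We close with the two examples announced in the Introduction. They play no part
in the proof.

\begin{remark}[The condition in Theorem \ref{thm:main}(ii) can fail]\label{rem:L2}
Take any admissible $b,f,u_T$, and let $m_0$ be proportional to
$\langle x\rangle^{-d-1}\one_{\{|v|\le1\}}$. With $\delta=C_1/\s^2$, we have
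$e^{u_T/\s^2}\le C\om_\delta(T)$ and $|L^*\om_\delta|\le\mu\,\om_\delta$ for some
$C,\mu>0$. The maximum principle gives
$\phi^{(\half)}\le Ce^{\mu(T-t)}\om_\delta$. As
$\om_\delta(0)\le e^{-\delta|x|}$, it follows that
$\psi^{(1)}(0)\ge\eps\one_{\{|v|\le1\}}$ for some $\eps>0$. Let
$s=(1-|v|^2)^+$ and $w=\eps e^{-\nu t}s^3\in\mW_{\la_0}$. For some $C'$
independent of $\nu$,
\[
Lw\le\eps e^{-\nu t}s\,(-\nu s^2+C's-12\s^2),
\]
which is nonpositive for large $\nu$. By Proposition \ref{prop:step}(iii),
$\psi\ge\psi^{(k+1)}\ge\psi^{(1)}\ge e^{-MT}w$. Since $w$ does not depend on
$x$, none of these functions belongs to $L^2(Q)$.
\end{remark}

\begin{remark}[Continuity of $f$ cannot be omitted]\label{rem:cont}
Take $b=0$, $u_T=-|v|^2-\langle x\rangle$ and a compactly supported $m_0$. In
this remark, $\phi$ and $\psi$ denote the first iterates $\phi^{(\half)}$ and
$\psi^{(1)}$ for the coupling $f_0(m)=-2-\arctan m$. Then $0<\phi\in\mS$ by
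\eqref{eq:fourier} and \eqref{eq:lower}. Also $\psi>0$ a.e., by Proposition
\ref{prop:step}(iii) applied to the solution of $Kw=0$, $w(0)=\psi(0)$, which is
given by Kolmogorov's positive Gaussian kernel \cite{K}.

Let $\ell=\|\psi(0)\|_\infty$ and let $B\subset\R^{2d}$ be a ball disjoint from
$\supp m_0$. Choose a smooth $\bar m(x,v)>0$, equal to $\ell\|\phi\|_\infty$
outside $B$, such that $\bar m<\phi\psi$ on a subset of $Q$ of positive measure.
Take $\chi\in C_c^\infty(\R^{2d};[0,1])$ with $\chi=1$ on $B$, and put
$\bpsi=\chi\bar m/\phi+(1-\chi)\ell$. Then $\phi\bpsi\le\bar m$ with equality on
$B$, while $\bpsi\ge\ell$ outside $B$; in particular $\bpsi(0)\ge\psi(0)$. Since
$\bpsi$ is smooth, positive and constant outside a compact set,
$L\bpsi\ge-\Lambda\bpsi$ for some $\Lambda>0$. The coupling
\[
f(x,v,m)=f_0(m)-\s^2\Lambda\,\one_{\{m>\bar m(x,v)\}}
\]
is bounded, negative and strictly decreasing in $m$, and it has the same first
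backward iterate $\phi$.

Suppose that $0\le g\in\mW_\la$ solves \eqref{eq:it_psi} for this $f$ and $k=0$;
we may assume $\la>0$. The maximum principle gives $g\le\ell$. So wherever
$g>\bpsi$ we have $(x,v)\in B$, hence $\phi g>\bar m$ and
$L(g-\bpsi)\le-\Lambda(g-\bpsi)\le0$. Therefore $g\le\bpsi$, and
$\phi g\le\bar m$ a.e. But then $g$ also solves the problem for $f_0$, so
$g=\psi$. This contradicts the choice of $\bar m$.
\end{remark}

\end{document}
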